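# A Strong Convergence Theorem with Three Independent Weights for Generalized Mixed Equilibrium, Variational Inequality and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Halpern-type iteration of Khuangsatung, Suantai and Kangtunyakarn for generalized mixed equilibrium problems, variational inequalities and countably many strict pseudo-contractions with a common solution in a Hilbert space. We keep their triangle inequality for the bifunctions, require the inner mixing and resolvent parameters to be nondegenerate, and weaken strong monotonicity to inverse strong monotonicity. The weights of the three problems need only have divergent sums, so they may vanish for arbitrarily long periods. We prove strong convergence when the anchor coefficients, summed over blocks determined by the weights, satisfy Wittmann's conditions. Thus every such choice of weights has an explicit anchor sequence that works for all data. If the variational inequality steps are bounded away from zero, we obtain necessary and sufficient conditions. With a fourth independent weight, there are data and weights with divergent sums for which every nonsummable anchor sequence fails.

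**MSC:** 47H09; 47H10; 47J25; 90C33

**Keywords:** Halpern iteration; strictly pseudo-contractive mapping; generalized mixed equilibrium problem; unrestricted control

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. We write $Fix(T)$ for the fixed point set of a mapping $T$.

**Definition 1.1.** A mapping $T:C\to C$ is *$\kappa$-strictly pseudo-contractive*, where $0\le\kappa<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C.$$
For $\kappa=0$ it is *nonexpansive*. A mapping $A:C\to H$ is *$\mu$-inverse strongly monotone*, where $\mu>0$, if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ for all $x,y\in C$.

Given $F:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R\cup\{+\infty\}$, the *generalized mixed equilibrium problem* asks for $x\in C$ with $\varphi(x)<\infty$ and
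$$F(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.$$
Its solution set is $GMEP(F,\varphi,A)$. For $F=\varphi=0$ this is the solution set $VI(C,A)$ of a *variational inequality*.

In 1967, Halpern [1] introduced the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ for a nonexpansive $T$ with a fixed point. Wittmann [2] proved its strong convergence when
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{1.1}$$
Xu [3] replaced the last condition by $\alpha_{n+1}/\alpha_n\to1$, and Suzuki [4] removed it for averaged mappings.

In 2021, Khuangsatung, Suantai and Kangtunyakarn [5] considered $\mathcal F=Z_1\cap Z_2\cap Z_3$, where
$$Z_1=\bigcap_{i\ge1}Fix(T_i),\qquad Z_2=\bigcap_{j=1,2}\big(GMEP(F_j,\varphi_j,A)\cap GMEP(F_j,\varphi_j,B)\big),\qquad Z_3=VI(C,D)\cap VI(C,E).$$
Put $G_n=a_nA+(1-a_n)B$ and $J_n=a_nD+(1-a_n)E$, and let $S_n$ be the $S$-mapping recalled in Section 2. Starting from $x_1,u\in C$, their iteration is
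$$\begin{cases}
F_1(u_n,y)+\varphi_1(y)-\varphi_1(u_n)+\langle G_nx_n,y-u_n\rangle+\frac1{r_n^1}\langle y-u_n,u_n-x_n\rangle\ge0,&\forall y\in C,\\
F_2(v_n,y)+\varphi_2(y)-\varphi_2(v_n)+\langle G_nx_n,y-v_n\rangle+\frac1{r_n^2}\langle y-v_n,v_n-x_n\rangle\ge0,&\forall y\in C,\\
y_n=\delta_nu_n+(1-\delta_n)v_n,\qquad q_n=P_C(y_n-\gamma_nJ_ny_n),\\
x_{n+1}=\alpha_nu+\beta_nx_n+\lambda_nS_nx_n+\eta_nq_n.
\end{cases}\tag{1.2}$$
Theorem 3.1 of [5] asserts that $x_n\to P_{\mathcal F}u$. Among its hypotheses, $D$ and $E$ are Lipschitz and strongly monotone, which makes $\mathcal F$ a single point, and all control sequences have bounded variation. Its conditions on $S_n$ force every $T_i$ to be nonexpansive.

The three problems enter (1.2) with the *weights* $\lambda_n$, $\eta_n$ and $\eta_n\gamma_n$. As printed, the theorem in [5] lacks a hypothesis on these weights. It allows $\eta_n\equiv0$ and $T_i=I$, and then $x_n\to u$ for every $u$.

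General convergence theorems apply when each problem is present at every step, as in Aoyama and Kohsaka [6] and recently Sulaver [7]. They also apply when each problem returns within a bounded number of steps, as in Bauschke [8] and Cegielski [9]. For an arbitrary order and no anchor, Dye and Reich [10] obtained weak convergence for two mappings. We know of no theorem giving convergence to $P_{\mathcal F}u$ for three general nonlinear problems whose weights are only assumed to have divergent sums.

In this paper we prove such a theorem. We cut the indices into blocks on which $\lambda_n$ and $\eta_n\gamma_n$ both accumulate mass one, and impose (1.1) on the block sums of $\alpha_n$. Under the data assumptions (D1)–(D4) and the nondegeneracy condition (i) below, this gives strong convergence for inverse strongly monotone $D,E$ and arbitrary constants $\kappa_i<1$ (Theorem 3.1). Corollary 3.3 supplies the exact hypothesis missing from [5].

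Divergence of the weights and the first two block conditions are necessary (Theorem 4.1). The third block condition is not always needed, but it cannot be omitted in general. If $\delta_n$ is also left free, which creates a fourth weight, it can happen that no anchor sequence works (Theorem 4.3).

The proof develops an idea from the study of unrestricted products [10, 11]: compare the norms of weak limits taken at neighbouring times. We show that these norms are monotone across a whole block with small loss, however often the three problems alternate in it. A Krylov–Bogolyubov averaging argument then forces equality on most blocks.

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. We use the following standard facts [12].

- For a proper lower semicontinuous convex $g$, the minimizer $v=\operatorname{prox}_gx$ of $g+\frac12\|\cdot-x\|^2$ is characterized by $x-v\in\partial g(v)$. Both $\operatorname{prox}_g$ and $I-\operatorname{prox}_g$ are $1$-inverse strongly monotone.
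- Convex combinations of $\mu$-inverse strongly monotone mappings are again such. For such a mapping $G$ and $0\le r\le2\mu$, the mapping $I-rG$ is nonexpansive.
- (Opial) Suppose $\|\xi_n-z\|$ converges for every $z$ in a nonempty set $Z$, and all weak cluster points of $\{\xi_n\}$ lie in $Z$. Then $\{\xi_n\}$ converges weakly.

**Lemma 2.1.** [13] *If $T:C\to C$ is strictly pseudo-contractive, then $Fix(T)$ is closed and convex. If $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$, then $Ty=y$.*

**Definition 2.2.** [14] Let $\alpha_1^i,\alpha_2^i,\alpha_3^i\ge0$ have sum $1$. The *$S$-mapping* is $S_n=U_{n,1}$, where $U_{n,n+1}=I$ and
$$U_{n,i}=\alpha_1^iT_iU_{n,i+1}+\alpha_2^iU_{n,i+1}+\alpha_3^iI,\qquad i=n,\dots,1.$$

Fix $\mu,\nu>0$. We call the data *admissible* if the following hold.

**(D1)** For $j=1,2$, the function $\varphi_j$ is proper, convex and lower semicontinuous. Each $F_j(x,\cdot)$ is convex and lower semicontinuous, and for all $x,y,z\in C$,
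$$F_j(x,x)=0,\qquad F_j(x,y)+F_j(y,x)\le0,\qquad F_j(x,z)\le F_j(x,y)+F_j(y,z).$$

**(D2)** $A,B$ are $\mu$-inverse strongly monotone, and $D,E$ are $\nu$-inverse strongly monotone.

**(D3)** $T_i:C\to C$ is $\kappa_i$-strictly pseudo-contractive, $\alpha_1^i,\alpha_3^i>0$, and $\alpha_2^i>\kappa_i(\alpha_1^i+\alpha_2^i)$.

**(D4)** $\mathcal F\ne\emptyset$.

The data of [5, Theorem 3.1] are admissible for suitable $\mu,\nu$, since an $L$-Lipschitz, $m$-strongly monotone mapping is $m/L^2$-inverse strongly monotone. The next lemma uses a componentwise estimate like the one for $W$-mappings in [7].

**Lemma 2.3.** *Assume (D3) and $Z_1\neq\emptyset$. Then $S_n$ is nonexpansive and fixes each point of $Z_1$. If $m_k\to\infty$, $y_k\rightharpoonup y$ and $y_k-S_{m_k}y_k\to0$, then $y\in Z_1$.*

*Proof.* Put $s_i=\alpha_1^i+\alpha_2^i$, $t_i=\alpha_1^i/s_i$, $c_i=t_i(1-t_i-\kappa_i)>0$ and $R_i=I+t_i(T_i-I)$. Then
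$$\|R_ix-R_ix'\|^2\le\|x-x'\|^2-c_i\|(I-T_i)x-(I-T_i)x'\|^2$$
and $U_{n,i}=s_iR_iU_{n,i+1}+(1-s_i)I$. This gives the first assertion.

Take $p\in Z_1$, and put $\Delta_{i,k}=\|y_k-p\|^2-\|U_{m_k,i}y_k-p\|^2\ge0$. With $v=U_{m_k,i+1}y_k$,
$$\Delta_{i,k}\ge s_i\big(\Delta_{i+1,k}+c_i\|v-T_iv\|^2+(1-s_i)\|R_iv-y_k\|^2\big).$$
Since $\Delta_{1,k}\to0$, induction gives $\Delta_{i,k}\to0$ for each $i$. Hence $v-T_iv\to0$ and $v-y_k\to0$ as $k\to\infty$. Lemma 2.1 gives $T_iy=y$. ∎

The following is a quantitative form of [5, Lemma 2.13].

**Lemma 2.4.** *Let $(F,\varphi)$ be as in (D1), and let $A,B$ be $\mu$-inverse strongly monotone. Let $p\in Z:=GMEP(F,\varphi,A)\cap GMEP(F,\varphi,B)$. Put $g=F(p,\cdot)+\varphi$ on $C$ and $g=+\infty$ elsewhere. For $x\in C$, $a\in[0,1]$, $G=aA+(1-a)B$ and $0<r\le2\mu$, the inequality*
$$F(x^+,y)+\varphi(y)-\varphi(x^+)+\langle Gx,y-x^+\rangle+\tfrac1r\langle y-x^+,x^+-x\rangle\ge0,\quad\forall y\in C,\tag{2.1}$$
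*has the unique solution $x^+=\operatorname{prox}_{rg}(x-rGx)$. The mapping $x\mapsto x^+$ is nonexpansive and fixes each point of the closed convex set $Z$. Define*
$$g_A(y)=g(y)-g(p)+\langle Ap,y-p\rangle\ge0,\qquad\Gamma=ag_A(x^+)+(1-a)g_B(x^+),$$
$$Q=a\|Ax-Ap\|^2+(1-a)\|Bx-Bp\|^2,\qquad\Delta=\|x-p\|^2-\|x^+-p\|^2,$$
*where $g_B$ is defined like $g_A$. Then*
$$\Delta\ge\Big(1-\frac r{2\mu}\Big)\|x-x^+\|^2,\qquad\Delta+\|x-x^+\|^2\ge r(\mu Q+2\Gamma).\tag{2.2}$$
*Call $\|x-x^+\|^2+Q+\Gamma$ the residual of the step. If $x_k\rightharpoonup x$, the parameters $a_k$ converge to a point of $(0,1)$, and the residuals tend to $0$, then $x\in Z$.*

*Proof.* The assumptions give $0\le F(x,y)+F(y,x)\le0$. Two applications of the triangle inequality then give $F(x,y)=F(p,y)-F(p,x)$. Thus (2.1) means $x-rGx-x^+\in r\partial g(x^+)$, and $z\in GMEP(F,\varphi,A)$ means $-Az\in\partial g(z)$. The first assertions follow.

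Put $e=\|x-x^+\|$. Taking $y=p$ in (2.1) and using $\|Gx-Gp\|^2\le Q$, we obtain
$$\Delta=e^2+2\langle x-x^+,x^+-p\rangle\ge e^2+2r\big(\Gamma+\mu Q-e\sqrt Q\big).$$
Now $2re\sqrt Q$ is at most $2r\mu Q+re^2/(2\mu)$, and also at most $r\mu Q+2e^2$. This proves (2.2).

In the last assertion, $Ax_k\to Ap$. Hence $\mu\|Ax_k-Ax\|^2\le\langle Ax_k-Ax,x_k-x\rangle\to0$, so $Ax=Ap$. Also $x_k^+\rightharpoonup x$, so $g_A(x)=0$ by weak lower semicontinuity. Thus $x$ minimizes $g+\langle Ax,\cdot\rangle$. The same argument applies to $B$. ∎

When $F=\varphi=0$ we also allow $r=0$, with $x^+=x$. Then (2.2) and the last assertion remain true.

## 3. Main Result

Suppose that $\sum\lambda_n=\sum\eta_n\gamma_n=\infty$. Put $n_1=1$, and let $n_{k+1}$ be the least integer such that
$$\sum_{n_k\le n<n_{k+1}}\lambda_n\ge1\qquad\text{and}\qquad\sum_{n_k\le n<n_{k+1}}\eta_n\gamma_n\ge1.\tag{3.1}$$
We call $[n_k,n_{k+1})$ the $k$th *block* and put $\bar\alpha_k=\sum_{n_k\le n<n_{k+1}}\alpha_n$.

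**Theorem 3.1.** *Let the data be admissible, and let $\{x_n\}$ be generated by (1.2) from $x_1,u\in C$. Assume:*

**(i)** *$\alpha_n,\lambda_n,\eta_n\ge0$ and $\beta_n=1-\alpha_n-\lambda_n-\eta_n\ge d>0$; $0\le\gamma_n\le2\nu$; $r_n^j\in[b,c]\subset(0,2\mu)$; $a_n,\delta_n\in[0,1]$, $a_n\to a\in(0,1)$, and $\delta_n\in[d,1-d]$ for large $n$;*

**(ii)** *$\sum\lambda_n=\sum\eta_n\gamma_n=\infty$;*

**(iii)** *$\sum\alpha_n=\infty$ and $\bar\alpha_k\to0$.*

*Assume also one of the following:*

**(a)** *there are $\theta>0$ and $b_k\ge0$ with $\theta b_k\le\bar\alpha_k\le b_k$ for large $k$, such that $\sum|b_{k+1}-b_k|<\infty$ or $b_{k+1}-b_k=o(b_k)$;*

**(b)** *$\liminf\gamma_n>0$;*

**(c)** *one of $Z_1,Z_2,Z_3$ equals $\mathcal F$, as happens when $D$ or $E$ is strictly monotone.*

*Then $\{x_n\}$ converges strongly to $z_0=P_{\mathcal F}u$.*

*Proof.* We use six steps. All estimates concern large $n$, and $K$ denotes a sufficiently large constant.

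**Step 1. Basic estimates.** Lemmas 2.3 and 2.4 give
$$\|x_{n+1}-z_0\|\le\alpha_n\|u-z_0\|+(1-\alpha_n)\|x_n-z_0\|.$$
So $\|x_n-z_0\|\le R$ for some $R$, and all vectors in (1.2) are bounded.

Let $\mathcal B$ be the closed ball with centre $z_0$ and radius $R$ in the closed span of $z_0,x_1,x_2,\dots$. In the weak topology, $\mathcal B$ is compact and metrizable. Choose a norm-dense sequence $\{p_l\}$ in $\mathcal F_0=\mathcal F\cap\mathcal B$, and put $p=\sum_{l\ge1}2^{-l}p_l\in\mathcal F_0$. Since $\sum2^{-l}(p_l-p)=0$, every $h\in H$ satisfies
$$\langle h,z-p\rangle\ge0\ \ \forall z\in\mathcal F_0\quad\Longrightarrow\quad\langle h,z-p\rangle=0\ \ \forall z\in\mathcal F_0.\tag{3.2}$$

Write
$$x_{n+1}-x_n=\alpha_n(u-x_n)+\sum_{i=1}^3w_{i,n}e_{i,n},$$
where $(w_{1,n},w_{2,n},w_{3,n})=(\lambda_n,\eta_n,\eta_n\gamma_n)$ and
$$e_{1,n}=S_nx_n-x_n,\qquad e_{2,n}=y_n-x_n,\qquad e_{3,n}=(q_n-y_n)/\gamma_n.$$
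Put $e_{3,n}=0$ if $\gamma_n=0$. Since $\|e_{3,n}\|\le\|J_ny_n\|$, all $e_{i,n}$ are bounded.

Define the *loss*
$$\ell_n=\|x_n-p\|^2-\|x_{n+1}-p\|^2+\alpha_n(\|u-p\|^2+1).$$
Let $\Delta_n^u,\Delta_n^v,\Delta_n^q\ge0$ be the quantities $\Delta$ of Lemma 2.4 for the steps $x_n\mapsto u_n$, $x_n\mapsto v_n$ and $y_n\mapsto q_n$. Expanding the squared norm of a convex combination gives
$$\ell_n\ge\alpha_n+d\lambda_n\|e_{1,n}\|^2+d\eta_n\|q_n-x_n\|^2+\eta_n\big(d\Delta_n^u+d\Delta_n^v+\Delta_n^q\big).$$

Let $\rho_{1,n}=\|e_{1,n}\|^2$. Let $\rho_{2,n}$ be the sum of the residuals of the two equilibrium steps, so that $\|e_{2,n}\|^2\le\rho_{2,n}$. Let $\rho_{3,n}$ be $\|e_{2,n}\|^2$ plus the residual of $y_n\mapsto q_n$.

From (2.2) we get first $\eta_n\rho_{2,n}\le K\ell_n$. The triangle inequality then gives $\eta_n\|q_n-y_n\|^2\le K\ell_n$. Using (2.2) once more,
$$\alpha_n+\|x_{n+1}-x_n\|^2+\sum_iw_{i,n}\rho_{i,n}\le K\ell_n.\tag{3.3}$$
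By Lemmas 2.3 and 2.4,
$$m_j\to\infty,\quad\rho_{i,m_j}\to0,\quad x_{m_j}\rightharpoonup x\quad\Longrightarrow\quad x\in Z_i.\tag{3.4}$$

For $i=1,2$ and $z\in Z_i$, nonexpansiveness gives $\langle e_{i,n},z-x_n\rangle\ge0$. For $z\in Z_3$ it gives $\langle e_{3,n},z-y_n\rangle\ge0$, whence
$$w_{3,n}\langle e_{3,n},z-x_n\rangle\ge-\eta_n\|q_n-y_n\|\,\|y_n-x_n\|\ge-K\ell_n.$$
Moreover, $2\langle x_{n+1}-x_n,x_n-p\rangle\ge-\ell_n-\|x_{n+1}-x_n\|^2$. For general $z\in\mathcal B$, apply the preceding inequalities to $P_{Z_i}z$ and add. This yields
$$\langle x_{n+1}-x_n,z-p\rangle\ge-K\ell_n-K\sum_iw_{i,n}\operatorname{dist}(z,Z_i).\tag{3.5}$$

**Step 2. Limits along intervals with small loss.** Let $[m_j,m_j']$ be intervals with integer endpoints such that
$$m_j\to\infty,\qquad\sum_{m_j\le n<m_j'}\ell_n\le\varepsilon_j^2,\qquad0<\varepsilon_j\to0.$$
Extend $x_n$ linearly to real indices. Regard the other sequences as constant on each $[n,n+1)$.

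Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. A *time* is a sequence $t=(t_j)$ with $t_j\in[m_j,m_j']$. Times are identified and totally ordered modulo $\mathcal U$. For $s\le t$ put
$$X(t)=\text{weak-}\lim_{\mathcal U}x_{t_j}\in\mathcal B\cap C,\qquad\tau_i(s,t)=\lim_{\mathcal U}\int_{s_j}^{t_j}w_i\in[0,\infty].$$
Call $t$ *$i$-good* if, for $\mathcal U$-almost all $j$, the number $t_j$ lies in an interval $[n,n+1]\subset[m_j,m_j']$ with $\rho_{i,n}\le\varepsilon_j$. We claim three properties.

**(P1)** For $z\in\mathcal B$,
$$\langle X(t)-X(s),z-p\rangle\ge-K\sum_{i:\,z\notin Z_i}\tau_i(s,t)\operatorname{dist}(z,Z_i).$$

**(P2)** If $t$ is $i$-good, then $X(t)\in Z_i$. If $(s,t)$ contains no $i$-good time, then $\tau_i(s,t)=0$. If $[s,t]$ contains an $i$-good time, it contains a first and a last one.

**(P3)** If one of the $\tau_i(s,t)$ is finite and the other two vanish, then $X(s)=X(t)$.

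Integrating (3.5) gives (P1). The first part of (P2) follows from (3.3), (3.4) and the metrizability of $\mathcal B$. The second holds because the indices with $\rho_{i,n}>\varepsilon_j$ have total $w_i$-mass at most $K\varepsilon_j$. The third holds because a finite union of closed intervals is compact.

For (P3), let $i$ be the exceptional index. Then
$$x_{t_j}-x_{s_j}-\int_{s_j}^{t_j}w_ie_i\to0\quad\text{along }\mathcal U.$$
By the Cauchy–Schwarz inequality it suffices to show that $\int w_i\|e_i\|^2\to0$. For $i=1,2$ this follows from (3.3).

Let $i=3$. If $\tau_3(s,t)=0$, there is nothing to prove. Otherwise replace $s$ by the first $3$-good time in $[s,t]$. This leaves $X(s)$ unchanged, since all three masses vanish before that time.

Put $h=aDp+(1-a)Ep$. The function $\langle h,\cdot-p\rangle$ is nonnegative on $C$, and it vanishes on $Z_3$ by monotonicity. The projection inequality gives $\|e_{3,n}\|^2\le-\langle J_ny_n,e_{3,n}\rangle$. Therefore
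$$\|e_{3,n}\|^2\le-2\langle h,e_{3,n}\rangle+\|J_ny_n-h\|^2\le-2\langle h,e_{3,n}\rangle+2\rho_{3,n}+K|a_n-a|^2.$$
Since $X(s)\in Z_3$ and $X(t)\in C$, we conclude that
$$\lim_{\mathcal U}\int_{s_j}^{t_j}w_3\|e_3\|^2\le-2\langle h,X(t)-X(s)\rangle\le0.$$
This proves (P3).

**Step 3. Monotonicity of weak limits.** Put $\Phi(t)=\|X(t)-p\|^2$. We show that if $\sigma=\tau_k(s,t)<\infty$ for some $k$, then
$$\Phi(s)\le\Phi(t),\quad\text{and equality implies that }X\text{ is constant on }[s,t].\tag{3.6}$$

Let $\omega$ be the diameter of $X([s,t])$, and let $i,i'$ be the other two indices. Put $t^0=s$ and $t^3=t$. Let $t^1$ be the first time in $[s,t]$ that is good for $i$ or $i'$, say for $i$. Let $t^2$ be the first $i'$-good time in $[t^1,t]$. If either time does not exist, set it equal to $t$.

If $t^2<t$, let $r$ be the last $i$-good time in $[t^1,t^2]$. Then (P2) and (P3) give $X(t^2)=X(r)\in Z_i\cap Z_{i'}$. Thus, for $l=0,1,2$ and $\iota\in\{i,i'\}$,
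$$X(t^l)\in Z_\iota\quad\text{or}\quad\tau_\iota(t^l,t^{l+1})=0.$$
If $\sigma>0$, then $[s,t]$ contains a $k$-good time, so $\operatorname{dist}(X(t^l),Z_k)\le\omega$. In either case, (P1) with $z=X(t^l)$ gives
$$\Phi(t^{l+1})-\Phi(t^l)\ge\|X(t^{l+1})-X(t^l)\|^2-2K\sigma\omega.$$
Adding, we obtain $\Phi(t)-\Phi(s)\ge\frac13\|X(t)-X(s)\|^2-6K\sigma\omega$.

Apply this to $[s,s']$, $[s',t']$ and $[t',t]$, add, and take the supremum over $s\le s'\le t'\le t$. The result is
$$\Phi(t)-\Phi(s)\ge\tfrac13\omega^2-6K\sigma\omega\ge\tfrac16\omega^2-54K^2\sigma^2.\tag{3.7}$$
Because real indices are allowed, $\tau_k(s,\cdot)$ takes every value in $[0,\sigma]$. Cut $[s,t]$ into $m$ pieces of equal $\tau_k$-mass and add (3.7) over the pieces. Then $\Phi(t)-\Phi(s)\ge-54K^2\sigma^2/m$. Letting $m\to\infty$ proves the inequality in (3.6).

Suppose equality holds. The inequality applies to every subinterval, so $\Phi$ is constant on $[s,t]$. By (3.7),
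$$\|X(t')-X(s')\|\le18K\tau_k(s',t').$$
Hence $X(r)=f(\tau_k(s,r))$ for a Lipschitz function $f$ on $[0,\sigma]$.

Fix $0\le\sigma_0<\sigma$ and put $z=f(\sigma_0)$. Choose $\sigma_1\in(\sigma_0,\sigma]$ so that $f([\sigma_0,\sigma_1])$ avoids every $Z_\iota$ not containing $z$. By (P2), these indices have zero mass on the corresponding interval of times. Then (P1) gives $\langle f(\sigma')-z,z-p\rangle\ge0$ for $\sigma'\in[\sigma_0,\sigma_1]$. As $\|f(\sigma')-p\|=\|z-p\|$, it follows that $f(\sigma')=z$. Thus $f$ is continuous and constant to the right of each point, so it is constant. This proves (3.6).

Under (b), statement (3.6) holds for *all* $s\le t$. Indeed, $w_2$ and $w_3$ are then comparable, so we may replace both $\rho_{2,n}$ and $\rho_{3,n}$ by their sum. The $2$-good and $3$-good times then coincide. Use the above splitting with $\{i,i'\}=\{1,2\}$. All three masses vanish between $r$ and $t^2$, and no error term occurs in (P1). So $\Phi(t)-\Phi(s)\ge\omega^2/3$. The same splitting shows that an interval containing both $1$-good and $2$-good times contains a time at which $X\in\mathcal F$.

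**Step 4. Limits along blocks.** Let $\hat x_k$ maximize $\langle u-z_0,x_n-z_0\rangle$ among the $x_n$ with $n_k\le n\le n_{k+1}$. For large $k$ put
$$L_k=\sum_{n_{k-1}\le n<n_{k+2}}\ell_n,\qquad Y_k=(x_{n_k},\hat x_k,x_{n_{k+1}},L_k).$$
The sum defining $L_k$ telescopes. So all $Y_k$ lie in a compact metrizable space $\Omega=\mathcal B^3\times[0,K]$. Let $(x,y,x',0)$ be a cluster point of $\{Y_k\}$. We claim:

1. $\|x-p\|\le\|x'-p\|$, and equality implies $y\in\mathcal F$;
2. under (b) or (c), $y\in\mathcal F$ in any case.

Apply Step 2 to the intervals $[n_{k-1},n_{k+2}]$ along a subsequence converging to this point. On each of the three blocks all masses are positive, by (3.1) and $\gamma_n\le2\nu$. By the minimality of $n_{k+1}$, one of the two sums in (3.1) is at most $2+2\nu$. So (3.6) applies to the middle block. If $X$ is constant there, its value lies in every $Z_i$ by (P2). This proves claim 1.

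For claim 2, let $r$ be the time corresponding to $\hat x_k$. We find $s\le r\le t$ such that $X(s),X(t)\in\mathcal F_0$ and (3.6) holds. Under (b), the end of Step 3 provides $s$ in the first block and $t$ in the third. Under (c), with $Z_i=\mathcal F$, take the last $i$-good time $s\le r$ and the first $i$-good time $t\ge r$. Then $\tau_i(s,t)=0$.

By (P1) and (3.2), $X(t)-X(s)$ is orthogonal to $\mathcal F_0-p$. Hence $X(s)=X(t)$, and (3.6) gives $y=X(r)=X(s)\in\mathcal F$.

**Step 5. Averaging.** Under (b) or (c), put $b_k=\bar\alpha_k$. Let $\zeta_k=\max\{0,\langle u-z_0,\hat x_k-z_0\rangle\}$. Let $I_j$ be finite integer intervals with $\min I_j\to\infty$ and $\sup_j\sum_{k\in I_j}b_k<\infty$. We show that
$$\sum_{k\in I_j}b_k\zeta_k\to0.\tag{3.8}$$

Let $\pi_j$ be the measure on $\Omega$ that puts mass $b_k$ at $Y_k$ for each $k\in I_j$. It suffices to consider a subsequence along which $\pi_j$ converges weakly to a measure $\pi$. The support of $\pi$ consists of cluster points of $\{Y_k\}$.

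By telescoping, the sums $\sum_{k\in I_j}L_k$ are bounded. Since $b_k\to0$, we get $\sum_{k\in I_j}b_kL_k\to0$. So the last coordinate vanishes $\pi$-almost everywhere. Under (b) or (c), Step 4 now gives $y\in\mathcal F$ almost everywhere.

Under (a), let $\psi$ be weakly continuous on $\mathcal B$. Summation by parts gives
$$\Big|\sum_{k\in I_j}b_k\big(\psi(x_{n_{k+1}})-\psi(x_{n_k})\big)\Big|\le\|\psi\|_\infty\Big(2\max_{k\in I_j}b_k+\sum_{k\in I_j}|b_{k+1}-b_k|\Big)\to0.$$
Thus the first and third marginals of $\pi$ agree. The function $\|\cdot-p\|$ is bounded and weakly lower semicontinuous on $\mathcal B$, hence Borel. Therefore
$$\int\big(\|x'-p\|-\|x-p\|\big)\,d\pi=0.$$
By Step 4 the integrand is nonnegative almost everywhere. So it vanishes almost everywhere, and again $y\in\mathcal F$ almost everywhere.

Since $\langle u-z_0,y-z_0\rangle\le0$ on $\mathcal F$, the continuous function $\max\{0,\langle u-z_0,y-z_0\rangle\}$ has $\pi$-integral zero. This proves (3.8).

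**Step 6. Strong convergence.** The inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ gives
$$\|x_{n+1}-z_0\|^2\le(1-\alpha_n)\|x_n-z_0\|^2+2\alpha_n\langle u-z_0,x_{n+1}-z_0\rangle.$$
Fix $M>0$. For large $k$, let $l$ be the largest index with $\bar\alpha_l+\dots+\bar\alpha_{k-1}\ge M$. Then $l\to\infty$, and $b_l+\dots+b_k$ stays bounded. For $n$ in the $k$th block,
$$\|x_n-z_0\|^2\le e^{-M}R^2+2\sum_{i=l}^kb_i\zeta_i.$$
By (3.8), $\limsup\|x_n-z_0\|^2\le e^{-M}R^2$. Letting $M\to\infty$ completes the proof. ∎

For example, if $\alpha_n=1/(n+1)$, then (iii) says $n_{k+1}/n_k\to1$. If also $n_k=\lfloor e^{\sqrt k}\rfloor$ for large $k$, then (a) holds. A problem may then be absent for periods of order $n/\log n$.

**Corollary 3.2.** *Fix all control sequences except $\alpha_n$ and $\beta_n$ as in (i), with $\lambda_n+\eta_n\le1-2d$. There is an anchor sequence satisfying (i) for which $x_n\to P_{\mathcal F}u$ for all admissible data and all $x_1,u$ if and only if (ii) holds. One may take $\alpha_{n_k}=d/k$, and $\alpha_n=0$ otherwise.*

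*Proof.* This choice has $\bar\alpha_k=d/k$, so Theorem 3.1(a) applies. Necessity is part of Theorem 4.1. ∎

**Corollary 3.3.** *Let the data be admissible, with $D$ and $E$ strongly monotone. Assume $\sum\alpha_n=\infty$ and (i), except that $a_n\in[0,1]$ may be arbitrary. Define the blocks using $\eta_n\gamma_n$ alone. Then $x_n\to P_{\mathcal F}u$ for all such data and all $x_1,u$ if and only if $\sum\eta_n\gamma_n=\infty$ and $\bar\alpha_k\to0$.*

*Proof.* Here $\mathcal F=\{p\}$, and strong monotonicity gives $\|x_n-p\|^2\le K\rho_{3,n}$. Estimate (3.3) does not use the convergence of $a_n$. Hence, for a small $\epsilon>0$,
$$\|x_{n+1}-p\|^2\le(1-\epsilon\eta_n\gamma_n)\|x_n-p\|^2+K\alpha_n.$$
It follows that $\|x_{n_{k+1}}-p\|^2\le e^{-\epsilon}\|x_{n_k}-p\|^2+K\bar\alpha_k$. Inside the $k$th block the squared error exceeds its initial value by at most $K\bar\alpha_k$. This proves sufficiency. Necessity follows from the last example in the proof of Theorem 4.1. ∎

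**Corollary 3.4.** *Let $R_1,R_2,R_3:C\to C$ be nonexpansive with common fixed point set $Z\ne\emptyset$. Let $x_1,u\in C$ and*
$$x_{n+1}=\alpha_nu+\beta_nx_n+\sum_{i=1}^3w_{i,n}R_ix_n,$$
*a convex combination with $\beta_n\ge d>0$ and $\sum_nw_{i,n}=\infty$ for each $i$. End each block as soon as all three weights have sum at least $1$ on it. If (iii) and (a) hold, then $x_n\to P_Zu$.*

*Proof.* Take $Z_i=Fix(R_i)$, $e_{i,n}=R_ix_n-x_n$ and $\rho_{i,n}=\|e_{i,n}\|^2$. Then $\ell_n\ge\alpha_n+d\sum_iw_{i,n}\rho_{i,n}$, and (3.3)–(3.5) hold. Property (P3) follows from the Cauchy–Schwarz inequality for all three indices. On each block one weight has sum at most $2$. The rest of the proof of Theorem 3.1 is unchanged. ∎

## 4. Sharpness of the Main Result

**Theorem 4.1.** *Assume (i). If $x_n\to P_{\mathcal F}u$ for all admissible data on $H=C=\mathbb R$ and all $x_1,u$, then (ii) and (iii) hold. In particular, under (i) and (b), conditions (ii) and (iii) together are necessary and sufficient for convergence for all admissible data.*

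*Proof.* Let $T_i=I$, and let all other mappings and functions be zero. Then $x_{n+1}-u=(1-\alpha_n)(x_n-u)$ with $\alpha_n<1$. So $\sum\alpha_n=\infty$.

Next take $u=1$, and change either $T_1$ to $0$, or $D=E$ to $I/(2\nu)$. In both cases $\mathcal F=\{0\}$ and
$$\alpha_n(1-x_n)=x_{n+1}-x_n+c'w_nx_n.$$
Here $c'>0$ is constant, and $w_n$ is $\lambda_n$ or $\eta_n\gamma_n$, respectively. Suppose $|x_n|\le\epsilon\le\frac12$ for $n\ge N$. Then every finite interval $I\subset[N,\infty)$ satisfies
$$\sum_I\alpha_n\le2\epsilon\Big(2+c'\sum_Iw_n\Big).$$
Hence $\sum w_n=\infty$. On each block one of the two weights has sum at most $2+2\nu$, so $\bar\alpha_k\to0$. ∎

For the remaining assertions we need an auxiliary approximate orbit. Its last two steps use the idea of moving along arcs with little loss, from Hundal's example [15]; see also [16].

**Lemma 4.2.** *There are a Hilbert space $H$ and continuous convex functions $\psi_0,\psi_1,\psi_2\ge0$ on $H$, vanishing at $0$, with the following property. Put $R_c=\operatorname{prox}_{\psi_c}$ and*
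$$V_0=I+\tfrac16(R_0-I),\qquad V_1=I+\tfrac16(R_1R_0-I),\qquad V_2=I+\tfrac16(R_2-I).$$
*There are a sequence $c_n\in\{0,1,2\}$ taking each value infinitely often, and a bounded sequence $\{\xi_n\}$ that does not converge weakly, such that $\sum\|\xi_{n+1}-V_{c_n}\xi_n\|<\infty$.*

*Proof.* **Step 1. Chords.** Let $e_k,f_k$ ($k\ge1$) be orthonormal. Suppose $y$ has nonnegative coordinates and a positive $e_k$-coordinate, and let $e'\in\{e_{k+1},f_k\}$. Write the angle between $e'$ and the component of $y$ in $\operatorname{span}\{e_k,e'\}$ as $N\vartheta$, with an integer $N\ge2$. Let $O$ rotate this plane by $\vartheta$ from $e_k$ towards $e'$ and fix its orthogonal complement. Put $\Lambda=1/\cos\vartheta$.

The *turn* from $y$ towards $e'$ is the polygon
$$y,\ \Lambda Oy,\ \Lambda^2Oy,\ \Lambda^3O^2y,\ \Lambda^4O^2y,\ \dots,\ \Lambda^{2N}O^Ny.$$
Its segments are alternately *chords* $[y',\Lambda Oy']$ and radial segments. Its last chord ends at a point with zero $e_k$-coordinate. Choose $N$ so large that $\Lambda^{2N}\le2^{2^{-k}}$.

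Start from $y_1=\frac14\sum_i2^{-i}e_i$. *Main turn* $k\ge1$ goes from $y_k$ towards $e_{k+1}$ and ends at a point we call $y_{k+1}$. *Side turn* $k\ge2$ goes from $y_k$ towards $f_k$. All these points have norm at most $\frac12$, nonnegative coordinates, and positive $e_i$-coordinates for large $i$. So any two have a positive inner product. The last chord of side turn $k$ ends within $2^{-k}$ of a positive multiple of $f_k$.

Number the chords $\sigma_1,\sigma_2,\dots$ in the order main 1, main 2, side 2, main 3, side 3, and so on. Let $g_t$ be the displacement vector of $\sigma_t$. Call $(t,s)$ *exceptional* if, for some $k$, the chord $\sigma_t$ is in main turn $k$ and $\sigma_s$ is in side turn $k$. Then
$$\langle g_t,y\rangle>0\quad\text{if }y\in\sigma_s,\ s\ge t,\text{ and }(t,s)\text{ is not exceptional}.\tag{4.1}$$
Indeed, the coordinates outside the plane of rotation contribute a positive amount. If $y$ is in the same turn, the plane contributes a nonnegative multiple of $\Lambda\cos(\chi-\vartheta)-\cos\chi\ge0$, for some $\chi\in[0,\pi/2]$. Otherwise $y$ has zero $e_k$-coordinate, and the $e'$-coordinate of $g_t$ is nonnegative.

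Choose $m_t>0$ below all of the following numbers:

- $\langle g_s,y\rangle$, for $s\le t$, $y\in\sigma_t$ and $(s,t)$ not exceptional;
- $\langle g,y\rangle$, for $y\in\sigma_1\cup\dots\cup\sigma_t$, where $g$ is $y_1$ or the vector of the radial segment following one of $\sigma_1,\dots,\sigma_t$.

**Step 2. Coloured paths.** With indices modulo $4$, define in $\mathbb R^2$
$$Y_0=(0,0),\quad Y_1=(1,-3),\quad Y_2=(2,-2),\quad Y_3=(-1,-1),$$
$$W_0=W_1=(1,0),\qquad W_2=W_3=(0,1).$$
Give the transitions $0\to1$, $1\to2$, $2\to3$, $3\to0$ the colours $1,0,2,0$. Then $\langle Y_{i+1}-Y_i,W_l\rangle=1$ if $i\to i+1$ has colour $0$, or if $l\in\{i,i+1\}$.

For each pair $s<t$ add a new orthogonal copy $E_{st}$ of $\mathbb R^2$. Let $b_t^i$ have the components $4^{-t}Y_i$ in $E_{st}$ for $s<t$, and $4^{-s}W_i$ in $E_{ts}$ for $s>t$. Then $\|b_t^i\|\le1$. For $s<t$ and $i,l$ as above,
$$\langle b_t^{i+1}-b_t^i,b_s^l\rangle=16^{-t}.\tag{4.2}$$

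Put $h_0=\frac12$. Recursively, put $H_t=16^t/h_{t-1}$ and choose an integer $M_t$ so large that
$$h_t:=H_t/M_t\le\min\{h_{t-1}/2,\ m_t/(8H_t)\}.$$
Replace $\sigma_t=[y',y'+g_t]$ by the polygon with vertices
$$y'+\frac i{4M_t}g_t+h_tb_t^i,\qquad0\le i\le4M_t,$$
and colour its edges by their transitions. Let $v$ be the first vertex for $\sigma_1$.

For $k\ge2$ define a path $\Pi_k$. It goes from $0$ to $v$, and then through the polygons of main turns $1,\dots,k-1$ and side turn $k$, joining consecutive polygons by single edges. It ends with an edge in the direction $f_k$ that reaches the unit sphere. All added edges have colour $0$. The endpoint is within $2^{2-k}$ of $f_k$.

Let $g$ be the vector of an edge of $\Pi_k$, and let $y$ lie on an edge of $\Pi_l$ with $l\ge k$. We claim that
$$\langle g,y\rangle\ge0\quad\text{if the first edge has colour }0\text{ or the two colours agree.}\tag{4.3}$$
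By linearity we may assume that $y$ is a vertex. All edge vectors and vertices have nonnegative $f$-coordinates. This settles the terminal edges and reduces each terminal vertex to the preceding one. The case $y=0$ is trivial. So let $y$ belong to the polygon of $\sigma_s$. Exceptional pairs do not occur, since $l\ge k$. There are three cases.

- If $g$ is the initial edge (put $t=1$) or a joining edge after $\sigma_t$, then $\langle g,y\rangle\ge m_{\max(s,t)}-2h_sh_t\ge0$.
- If $g$ belongs to the polygon of $\sigma_t$ and $t\le s$, then $\langle g,y\rangle\ge(m_s-8H_th_s)/(4M_t)\ge0$, because $H_t\le H_s$.
- If $g$ belongs to that polygon and $t>s$, then (4.2) gives $\langle g,y\rangle\ge(-\frac14+16^{-t}H_th_s)/M_t\ge0$.

**Step 3. Lifting to the sphere.** Let $o_0=0,o_1=v,\dots,o_m$ be the vertices of $\Pi_k$. By (4.3), $\langle o_i-o_{i-1},o_{i-1}\rangle\ge0$. So the numbers $\varsigma_i=(\|o_i\|^2-\|o_{i-1}\|^2)^{1/2}$ are positive, and $\sum\varsigma_i^2=1$.

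Adjoin $m-1$ new orthogonal directions to $f_{k-1}$. In the resulting $m$-dimensional space choose an orthonormal basis $\phi_1,\dots,\phi_m$ with $f_{k-1}=\sum\varsigma_i\phi_i$. This space is orthogonal to every $\Pi_l$ with $l\ge k$. Lift a point $y$ of the $i$th edge to the unit vector
$$y+(\|o_i\|^2-\|y\|^2)^{1/2}\phi_i+\sum_{l>i}\varsigma_l\phi_l.$$
The lifted path starts at $f_{k-1}$ and ends at $o_m$.

Let $\hat g$ be the unit direction of the $i$th edge. The lift of this edge is a circular arc
$$o'+\varrho(\cos\chi\,\hat g+\sin\chi\,\phi_i),\qquad o'\perp\hat g,\phi_i,\quad0<\varrho\le1,$$
along which $\chi$ decreases from a value in $(0,\pi/2]$ to $0$. Cut it into equal subarcs. Replace the subarc from $\chi+\epsilon$ to $\chi$ by the segment that starts at its initial point, has direction
$$\mathbf n=\sin\chi\,\hat g-\cos\chi\,\phi_i,$$
and ends on the hyperplane $\mathbf n^\perp$. Its endpoint is $o'+\varrho\cos\epsilon\,(\cos\chi\,\hat g+\sin\chi\,\phi_i)$, which is within $\epsilon^2/2$ of the end of the subarc. Each point of the segment lies in the unit ball. It is a point of the $i$th edge plus a nonnegative combination of the $\phi_l$ with $l\ge i$.

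List these segments for $\Pi_2,\Pi_3,\dots$ in order as $\Sigma_1,\Sigma_2,\dots$. Let $\mathbf n_j$ be their directions, and give each the colour of its edge. With sufficiently fine subdivisions, the gaps between consecutive segments are summable. For $j<j'$ and $x\in\Sigma_{j'}$,
$$\langle\mathbf n_j,x\rangle\ge0\quad\text{if }\Sigma_j\text{ has colour }0\text{ or the two colours agree.}\tag{4.4}$$
On the same arc, this holds because the polar angle of $x$ lies in $[0,\chi]$. On a later arc, $\langle\phi_i,x\rangle=0$. Also $\langle\hat g,x\rangle\ge0$, by (4.3) and because $f_k$ has a nonnegative inner product with every basis vector $\phi$.

**Step 4. The functions.** Put $\theta_0=N_0=1$. Choose positive integers $N_j$ successively, so large that $\theta_j=6\operatorname{length}(\Sigma_j)/(N_j+12)$ satisfies
$$\theta_j\le\theta_{j-1}^2,\qquad N_{j-1}\sqrt{\theta_j}\le2^{-j}.$$
Define the Lipschitz convex functions
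$$\psi_c(x)=\sup\big\{\theta_j\max(0,-\langle\mathbf n_j,x\rangle):\ \Sigma_j\text{ has colour }c\big\}.$$
Let $\Sigma_j$ have colour $c$ and initial point $x_{j,0}$. Put $x_{j,i}=x_{j,0}+\frac i6\theta_j\mathbf n_j$ for $0\le i\le N_j$.

The point $y=x_{j,i}+\theta_j\mathbf n_j$ lies on $\Sigma_j$, and $-\langle\mathbf n_j,y\rangle\ge\theta_j$. In $\psi_c(y)$ the earlier terms vanish by (4.4), and the later terms are at most $\theta_j^2$. So the $j$th term attains the supremum, and $-\theta_j\mathbf n_j\in\partial\psi_c(y)$. Hence $R_cx_{j,i}=y$.

For $c=0,2$ and $i<N_j$, this gives $V_cx_{j,i}=x_{j,i+1}$. For $c=1$, (4.4) gives $\frac12\|R_0x_{j,i}-x_{j,i}\|^2\le\psi_0(x_{j,i})\le\theta_{j+1}$. Therefore $\|V_1x_{j,i}-x_{j,i+1}\|\le\sqrt{\theta_{j+1}}$.

Let $\{\xi_n\}$ list the points $x_{j,i}$, $0\le i<N_j$, in order, and let $c_n$ be their colours. Since $x_{j,N_j}$ is within $2\theta_j$ of the end of $\Sigma_j$, the errors are summable. At the start of each lifted path $\langle\xi_n,v\rangle=0$, and at the start of its second arc $\langle\xi_n,v\rangle=\|v\|^2>0$. So $\{\xi_n\}$ does not converge weakly. ∎

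**Theorem 4.3.**

1. *There are admissible data, a point $u$, and control sequences satisfying (i)–(iii), such that $\{x_n\}$ does not converge strongly to $P_{\mathcal F}u$ for any $x_1$.*
2. *Allow arbitrary $\delta_n\in[0,1]$, keeping the other restrictions in (i) on $\gamma_n,r_n^j,a_n$. There are admissible data, a point $u$, and such sequences with $\lambda_n+\eta_n\le\frac12$ and*
$$\sum\lambda_n=\sum\eta_n\gamma_n=\sum\eta_n\delta_n=\sum\eta_n(1-\delta_n)=\infty,$$
*having the following property. For every $x_1$ and every choice of $\alpha_n\in[0,1-\lambda_n-\eta_n]$ with $\sum\alpha_n=\infty$, the sequence $\{x_n\}$ does not converge strongly to $P_{\mathcal F}u$.*

*Proof.* Write (1.2) as $x_{n+1}=\Theta_nx_n+\alpha_n(u-x_n)$, where $\Theta_n$ is the nonexpansive step obtained with $\alpha_n=0$. Suppose $\{\xi_n\}$ is bounded and $\sum\|\xi_{n+1}-\Theta_n\xi_n\|<\infty$. Then, with summable $\epsilon_n$,
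$$\|x_{n+1}-\xi_{n+1}\|^2\le\|x_n-\xi_n\|^2+\epsilon_n+2\alpha_n\langle u-x_n,x_{n+1}-\xi_{n+1}\rangle.$$
If $x_n\to z_0$, the last inner product equals $-\langle u-z_0,\xi_{n+1}-z_0\rangle+o(1)$. Summation then shows that $x_n\to z_0$ is impossible when
$$\sum\alpha_n=\infty\qquad\text{and}\qquad\inf_{\alpha_n>0}\langle u-z_0,\xi_{n+1}-z_0\rangle>0.\tag{4.5}$$

(1) In the space of Lemma 4.2 take $C=H$, $\mu=\nu=1$, and
$$F_j=0,\quad\varphi_j=\psi_0,\quad A=B=0,\quad D=E=I-R_1,\quad T_1=R_2,\quad T_i=I\ (i\ge2).$$
Let all $S$-mapping coefficients be $\frac13$, and let $r_n^j=1$ and $a_n=\delta_n=\frac12$. According as $c_n=0,1,2$, put
$$(\lambda_n,\eta_n,\gamma_n)=(0,\tfrac16,0),\quad(0,\tfrac16,1),\quad(\tfrac12,0,0).$$
Then $\Theta_n=V_{c_n}$, condition (ii) holds, and $\mathcal F=Z:=\bigcap_cFix(R_c)\ni0$.

Since the errors are summable, $\|\xi_n-z\|$ converges for each $z\in Z$. By Opial's lemma, $\{\xi_n\}$ has a weak cluster point $w\notin Z$. Put $\bar w=P_Zw$ and
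$$\Psi(x)=\frac{2\langle w-\bar w,x-\bar w\rangle}{\|w-\bar w\|^2}.$$
Then $\Psi\le0$ on $Z$, while $\Psi(\xi_{n+1})\ge1$ for infinitely many $n$. Choose such indices in distinct blocks. Let $\alpha_n=1/(4i)$ at the $i$th of them, and $\alpha_n=0$ otherwise. With $u=w$, conditions (i)–(iii) and (4.5) hold.

(2) Work in $H\times\mathbb R$ with $F_j=0$, $A=B=0$, $T_i=I$ for $i\ge2$, and
$$\varphi_1(x,s)=\psi_0(x),\qquad D(x,s)=E(x,s)=(x-R_1x,0),\qquad T_1(x,s)=(R_2x,s).$$
Let $\varphi_2$ be the indicator function of the half-space $\mathcal H=\{(x,s):s\le\Psi(x)\}$.

Use the weights of part (1), now with $\delta_n=1$. After each step with $\Psi(\xi_{n+1})\ge1$, insert a step with $\eta=\frac16$ and $\lambda=\gamma=\delta=0$. All four series then diverge. An inserted step, taken without the anchor, fixes $(\xi_{n+1},1)$. So the points $(\xi_n,1)$, repeated at the inserted steps, form an approximate orbit with summable errors.

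The common solution set is $\mathcal F=(Z\times\mathbb R)\cap\mathcal H$. It lies in $\{s\le0\}$ and contains $z_0=(\bar w,0)$. Thus $z_0=P_{\mathcal F}u$ for $u=(\bar w,1)$. Since $\langle u-z_0,(\xi_n,1)-z_0\rangle=1$ for all $n$, condition (4.5) holds for every nonsummable $\{\alpha_n\}$. ∎
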